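# A Short Proof of the Adaptive PAC Guarantee for Duality-based Residual Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Duality-based Residual Estimator (DRE) of Miyaguchi (2026) selects a Q-function from offline data and comes with an adaptive Probably Approximately Correct (PAC) guarantee. The existing proof of this guarantee combines a perturbation analysis of quotients with the inequalities of Bennett and Hoeffding. We give a shorter proof that clears the denominator and needs only one tail bound, derived in a few lines from Markov's inequality. It covers the same selectors, models and rates, with explicit constants and a failure probability that is additive, rather than multiplicative, in the numbers of candidates and models. We also show that the printed statement is false without two conventions that its proof uses tacitly, and we prove a signed form that needs neither.

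## 1 INTRODUCTION

Value-based off-policy evaluation (OPE) estimates the value of a policy through an estimate of its Q-function. Different hyperparameters give different estimates, and in the offline setting one must choose among them using logged data alone.

Miyaguchi (2026) proposed DRE for this purpose. It scores each candidate by a normalized correlation between its temporal-difference error and a learned test function. The main theorem of that paper (Theorem 6.1 there) bounds the OPE error of the selected candidate by the smallest Bellman residual plus the error of the best available model of test functions. Much of its proof is spent controlling a quotient whose numerator and denominator both move.

We prove the theorem using two observations.

1. The information in a score is an inequality of the form
$$\text{correlation}\le t\cdot\psi(\text{norm}),\qquad t\ge0,$$
where $\psi\ge1$ is the 1-Lipschitz clipping function. The triangle inequality carries this from one sample to another, and from one test function to a nearby one.
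2. The square root of an average of $[0,1]$-valued variables has Gaussian tails, whatever its mean. This single fact controls both the norm and the correlation.

One qualification is needed. The original proof treats the OPE error as nonnegative, which is harmless for models closed under negation, such as the linear and kernel balls in that paper. It also absorbs $1+2C_Q$ into a multiple of $C_Q$, which is harmless for $C_Q\ge1$. If either convention is dropped, the printed statement is false (Appendix A). We therefore prove a signed bound for all models and all $C_Q$ (Theorem 6.1). Under the two conventions it gives the original statement verbatim (Corollary 6.1).

Section 2 reviews earlier work. Sections 3 to 5 give the setting, the questions and the selector. Section 6 states the results, and Section 7 concludes. The complete proof is in Appendix B.

## 2 PREVIOUS WORK

Several Q-selectors compare candidates in pairs. They include BVFT-PE (Zhang and Jiang, 2021), LSTD-Tournament (Liu et al., 2025) and pairwise Bellman validation (van der Laan et al., 2026). Their guarantees concern other algorithms under other conditions.

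Testing the Bellman residual against a function class underlies minimax OPE (Uehara et al., 2020), where the value identity in Eq. (9) is standard. Zanette and Wainwright (2022) impose self-normalized constraints on such tests and relate the empirical constraints to population ones. Their guarantees hold under either weight realizability or completeness, and their viewpoint is close to ours.

The closest work is Miyaguchi (2026), which to our knowledge contains the only previous proof of the DRE guarantee. We keep its union bound over a cover, its comparison with the empirical maximizer, and its use of two targets and the star hull. Table 1 shows what we remove. No result of that paper is used.

Our tools are classical. Clearing a denominator at a fixed level is the basic device of fractional programming (Dinkelbach, 1967). The square-root tail bound goes back to Okamoto (1958) for binomial variables, and the convexity step that extends such bounds to $[0,1]$-valued variables is due to Hoeffding (1963). We include a proof.

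**Table 1: Comparison with the Previous Proof**

| Task | Miyaguchi (2026) | This paper |
|---|---|---|
| Perturbing the objective | Two-case quotient estimate (Lemma E.4, Corollary E.1), used in three further lemmas | Triangle inequality |
| Concentration | Hoeffding's inequality, and Bennett's inequality with a completion of squares for each tail (Lemmas E.5, E.6) | One Markov argument for both statistics and both tails |
| Transfer between samples | Separate arguments for the two halves (Lemmas E.2, E.3) | The same lemma for both |
| Upper bound on scores | Every candidate | Only the best candidate |
| Failure probability | $\lvert\Lambda\rvert(1+\lvert\Xi\rvert)\delta'$ | $(\lvert\Lambda\rvert+\lvert\Xi\rvert)\delta'$ |

## 3 PRELIMINARIES

### 3.1 Definitions

**Markov Decision Process.** Consider an MDP with initial state distribution $p_1$, rewards in $[-1,1]$ and discount factor $\gamma\in[0,1)$. A fixed policy $\pi$ generates a trajectory $(s_t,a_t,r_t)_{t\ge1}$. Its value and occupancy measure are
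$$J^\pi:=\mathbb E\sum_{t\ge1}\gamma^{t-1}r_t,\qquad \mu^\pi:=\sum_{t\ge1}\gamma^{t-1}\,\mathrm{Law}(s_t,a_t).$$

**Offline Dataset.** A transition $z=(s,a,r,s')$ has $(s,a)\sim\mu_{\rm b}$, with $(r,s')$ drawn from the MDP. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu_{\rm b})$. The validation data are $m=2n$ i.i.d. transitions, split into halves $\mathcal D_1'$ and $\mathcal D_2'$.

Let $\mathbb E_0$ denote the expectation over $z$, and let $\mathbb E_1,\mathbb E_2$ denote the averages over the two halves. For a function $f(s,a)$, put
$$\nu_j(f):=(\mathbb E_j[f^2])^{1/2},\qquad j\in\{0,1,2\}.$$
Thus $\nu_0(f)=\|f\|_2$.

**Bellman Residual.** For a bounded function $q(s,a)$, define
$$e_q(z):=q(s,a)-r-\gamma\,\mathbb E_{a'\sim\pi(s')}[q(s',a')],$$
$$\Delta_q(s,a):=\mathbb E[e_q\mid s,a],\qquad R(q):=\|\Delta_q\|_2 .$$
Then $\Delta_q=q-\mathcal B^\pi q$, where $\mathcal B^\pi$ is the Bellman operator, and $\mathbb E_0[e_qf]=\langle\Delta_q,f\rangle$. The value estimate given by $q$ is $\mathscr J_Q(q):=\mathbb E_{s\sim p_1,a\sim\pi(s)}[q(s,a)]$.

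### 3.2 Assumptions

The finite candidate set $\widehat{\mathcal Q}=\{\widehat q_\lambda:\lambda\in\Lambda\}$ is independent of the validation data and is treated as fixed. The standing assumptions are those of Miyaguchi (2026).

**Assumption 3.1.** *The density $w^\pi:=\mathrm d\mu^\pi/\mathrm d\mu_{\rm b}$ exists and lies in $L^2(\mu_{\rm b})$.*

**Assumption 3.2.** *Every $q\in\widehat{\mathcal Q}$ satisfies $\|q\|_\infty\le C_Q$.*

Put $B:=1+2C_Q$. Then $|e_q|\le B$ and $R(q)\le B$ for every candidate.

## 4 PROBLEM FORMULATION

A Q-selector uses the validation data to choose $\widehat q_*\in\widehat{\mathcal Q}$ and reports $\widehat J_*:=\mathscr J_Q(\widehat q_*)$. Its benchmark is $R_*:=\min_{q\in\widehat{\mathcal Q}}R(q)$.

**Definition 4.1** (PAC Q-selection; Miyaguchi, 2026). *A selector is $(\kappa,\epsilon,\delta)$-PAC if, with probability at least $1-\delta$,*
$$|\widehat J_*-J^\pi|\le\|w^\pi\|_2\,(\kappa R_*+\epsilon).$$

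We address two questions about the PAC guarantee for DRE.

**Question 4.1.** *Can it be proved from one elementary tail bound, with no loss in its dependence on the models or the clipping function?*

**Question 4.2.** *Can the two tacit conventions be dropped?*

## 5 METHOD

We recall the DRE selector and then introduce the quantity used to analyze it.

### 5.1 The DRE Selector

Let $\psi_\infty(u):=\max\{1,u\}$. A *clipping function* is a 1-Lipschitz function $\psi\ge\psi_\infty$ on $[0,\infty)$ for which $\psi(u)/u$ is non-increasing. The last property gives
$$c\,\psi(u)\le\psi(cu)\qquad(0\le c\le1,\ u\ge0).\tag{1}$$
The associated objectives are
$$R_j^{q,\psi}(f):=\frac{\mathbb E_j[e_qf]}{\psi(\nu_j(f))},\qquad j\in\{0,1,2\}.$$

Fix a clipping function $\psi$, a number $\delta'\in(0,1)$, and finitely many models $\mathcal F_\xi$, $\xi\in\Xi$. Each model is a nonempty set of square-integrable functions of $(s,a)$.

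**First Step.** For each $q$ and $\xi$, use $\mathcal D_1'$ to choose
$$\widehat f_{q,\xi}\in\operatorname*{arg\,max}_{f\in\mathcal F_\xi}R_1^{q,\psi}(f).$$
As in the original, the maximizers are assumed to exist and are chosen measurably.

**Second Step.** The Hoeffding-type lower confidence bound (LCB) at level $\delta'/2$ is
$$\widehat R^q_{\rm H}(f):=R_2^{q,\psi_\infty}(f)-10B\|f\|_\infty\sqrt{\frac{\ln(8/\delta')}{n}}.\tag{2}$$
Let $\widehat R^q_{\rm X}(f)$ be any statistic of $\mathcal D_2'$ such that, for each fixed $q$ and $f$,
$$\mathbb P\big\{\widehat R^q_{\rm X}(f)\le[R_0^{q,\psi_\infty}(f)]_+\big\}\ge1-\delta'/2,\tag{3}$$
where $[x]_+:=\max\{x,0\}$. The selector $\mathscr S_Q^{\psi,\Xi,\delta'}$ returns any minimizer $\widehat q_*$ of the score
$$\widehat R(q):=\max_{\xi\in\Xi}\,\max\big\{\widehat R^q_{\rm H}(\widehat f_{q,\xi}),\ \widehat R^q_{\rm X}(\widehat f_{q,\xi})\big\}.$$

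### 5.2 Clearing the Denominator

For given $q$ and $\psi$, define the *level* $T_j(f)$ as the least $t\ge0$ such that
$$\mathbb E_j[e_qf]\le t\,\psi(\nu_j(f)).\tag{4}$$
Equivalently, $T_j=[R_j^{q,\psi}]_+$, so $\widehat f_{q,\xi}$ maximizes $T_1$ over $\mathcal F_\xi$. Since $\psi(u)\ge u$, the Cauchy–Schwarz inequality gives
$$T_j(f)\le B\quad(j=0,1,2),\qquad T_0(f)\le R(q).\tag{5}$$

## 6 RESULTS

The guarantee depends on a model through two quantities.

**Definition 6.1** (approximation error). *Let $d_{\mathcal F}(h):=\inf\{\|cf-h\|_2:f\in\mathcal F,\ 0\le c\le1\}$ be the distance from $h$ to the star hull of $\mathcal F$. For $\alpha>0$, put*
$$\mathscr E^\pm_\alpha(\mathcal F):=\min\left\{d_{\mathcal F}\Big(\pm\frac{\alpha w^\pi}{\|w^\pi\|_2}\Big),\ \ \max_{q\in\widehat{\mathcal Q}}\frac{R(q)}{B}\,d_{\mathcal F}\Big(\frac{\alpha\Delta_q}{R(q)}\Big)\right\},$$
*where a term with $R(q)=0$ is read as zero.*

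The first entry measures realizability and the second measures completeness. The quantity $\mathscr E^+_\alpha$ is exactly the approximation error $\mathscr E_\alpha$ of Miyaguchi (2026).

**Definition 6.2** (statistical error). *Let $\|\mathcal F\|_\infty:=\sup_{f\in\mathcal F}\|f\|_\infty$. Let $\mathscr H_m(\mathcal F)$ be the logarithm of the sup-norm covering number of $\mathcal F$ at radius $\|\mathcal F\|_\infty/\sqrt m$. Put*
$$\sigma(\mathcal F):=10B\|\mathcal F\|_\infty\sqrt{\frac{\mathscr H_m(\mathcal F)+\ln(8/\delta')}{n}}\in[0,\infty].$$

The penalty in Eq. (2) is exactly $\sigma(\{f\})$, and it is at most $\sigma(\mathcal F)$ when $f\in\mathcal F$.

**Theorem 6.1.** *For $\alpha>0$, let $\kappa:=\psi(\alpha)/\alpha$ and*
$$\epsilon_\pm:=\min_{\xi\in\Xi}\left\{\frac{2B}{\alpha}\,\mathscr E^\pm_\alpha(\mathcal F_\xi)+4\kappa\,\sigma(\mathcal F_\xi)\right\}.\tag{6}$$
*With probability at least $1-(|\Lambda|+|\Xi|)\delta'$, the selector $\mathscr S_Q^{\psi,\Xi,\delta'}$ satisfies*
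$$-(\kappa R_*+\epsilon_-)\le\frac{\widehat J_*-J^\pi}{\|w^\pi\|_2}\le\kappa R_*+\epsilon_+ .\tag{7}$$

### 6.1 Answers to Research Questions

**Question 4.1.** The answer is yes. The original guarantee follows by comparing constants.

**Corollary 6.1** (Theorem 6.1 of Miyaguchi, 2026). *Suppose that $C_Q\ge1$ and that $\mathcal F_\xi=-\mathcal F_\xi$ for each $\xi$. Then, for every $\alpha>0$, the selector $\mathscr S_Q^{\psi,\Xi,\delta'}$ is $(\kappa,\epsilon,\delta)$-PAC with $\kappa=\psi(\alpha)/\alpha$, $\delta=|\Lambda|(1+|\Xi|)\delta'$ and*
$$\epsilon=C_0C_Q\kappa\min_{\xi\in\Xi}\left\{\mathscr E_\alpha(\mathcal F_\xi)+\|\mathcal F_\xi\|_\infty\sqrt{\frac{\mathscr H_m(\mathcal F_\xi)+\ln(8/\delta')}{m}}\right\},\tag{8}$$
*where $C_0=170$.*

*Proof.* Symmetry gives $\epsilon_-=\epsilon_+$. The relations $B\le3C_Q$, $1/\alpha\le\kappa$, $n=m/2$ and $120\sqrt2<170$ give $\epsilon_+\le\epsilon$. Finally, $|\Lambda|+|\Xi|\le|\Lambda|(1+|\Xi|)$. □

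*Remark 6.1.* This argument only needs $\mathscr E_\alpha^-\le\mathscr E_\alpha^+$ for one model attaining the minimum in Eq. (8). It therefore also covers an asymmetric model whose approximation error is attained by the completeness entry. The upper bound on $\widehat J_*-J^\pi$ holds with Eq. (8) for all models.

**Question 4.2.** Neither convention can be dropped from Corollary 6.1, however large $C_0$ is (Proposition A.1). Theorem 6.1 is a form of the guarantee that holds without them.

### 6.2 Proof Sketch of Theorem 6.1

The one probabilistic estimate is that $|T_j-T_0|\le\sigma(\mathcal F)$ uniformly on a model $\mathcal F$. Applied to singletons and combined with Eq. (3), it shows that the best candidate has score at most $R_*$. Hence so does the selected candidate. Applied to the best model, the same estimate turns this into $T_0\le R_*+4\sigma(\mathcal F)$ on the whole model.

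Inequality (4) then extends to the star hull by Eq. (1), and to either target in Definition 6.1 by the triangle inequality. The correlation of $\Delta_q$ with either target bounds the OPE error. Appendix B gives the details.

## 7 CONCLUSION

The adaptive PAC guarantee for DRE follows from one square-root tail bound and a short chain of inequalities. The same argument reduces the failure probability and identifies the role of sign symmetry. In practice, a model intended to contain the importance weight should also contain its negative.

## A ADDITIONAL RESULTS AND DISCUSSIONS

The sign convention enters the original argument at the first equality in the proof of its Lemma E.1, where an absolute value is dropped. The convention on $C_Q$ enters when the constants of its lemmas are collected. The following examples show that both matter. They are not used in the proof of Theorem 6.1.

**Proposition A.1.** *If either the symmetry hypothesis or the hypothesis $C_Q\ge1$ is deleted, Corollary 6.1 fails for every universal constant $C_0$.*

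*Proof.* Take one state, one action, $\gamma=0$ and rewards of mean zero. Then $J^\pi=0$, $w^\pi=1$ and $\mathscr J_Q(q)=q$. Use a single model $\mathcal F$, with $\psi=\psi_\infty$, $\alpha=1$ and $\delta'=1/16$. Take $\widehat R^q_{\rm X}=\widehat R^q_{\rm H}$, which satisfies Eq. (3) by Lemma B.1.

In both examples, $R_*=0$, $\mathscr E_1(\mathcal F)=0$, $|\mathcal F|\le2$ and $|\Lambda|=2$. The corollary would thus give $|\widehat q_*|\le C_0C_Q\sqrt{\ln(256)/m}$ with probability at least $3/4$. We show that $|\widehat q_*|=C_Q$ with probability at least $1/2$, a contradiction for large $m$.

*Without symmetry.* Let $r\equiv0$, $C_Q=1$, $\widehat{\mathcal Q}=\{0,-1\}$ and $\mathcal F=\{1\}$. The score is $\widehat R(q)=q-\sigma(\{1\})$, so $\widehat q_*=-1$ surely.

*Without $C_Q\ge1$.* Let $r$ be uniform on $\{-1,1\}$ and let $n$ be odd. Take $C_Q=1/m$, $\widehat{\mathcal Q}=\{0,C_Q\}$ and $\mathcal F=\{-1,1\}$. With probability $1/2$ we have $\mathbb E_1[r]\ge1/n>C_Q$. In that case both candidates receive $\widehat f=-1$. The score is then $\mathbb E_2[r]-q-\sigma(\{1\})$, so $\widehat q_*=C_Q$. □

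## B PROOFS FOR Section 6

### B.1 Proof of Theorem 6.1

We use the following lemma, proved in Section B.2.

**Lemma B.1.** *Fix a candidate $q$, any clipping function, a model $\mathcal F$ and $j\in\{1,2\}$. With probability at least $1-\delta'/2$,*
$$|T_j(f)-T_0(f)|\le\sigma(\mathcal F)\qquad\text{for all }f\in\mathcal F.$$

*Proof of Theorem 6.1.* Telescoping along a trajectory of $\pi$ gives
$$\mathscr J_Q(q)-J^\pi=\mathbb E\sum_{t\ge1}\gamma^{t-1}\big\{q(s_t,a_t)-r_t-\gamma q(s_{t+1},a_{t+1})\big\}=\langle\Delta_q,w^\pi\rangle.\tag{9}$$
Let $\varsigma(q)\in\{+,-\}$ be the sign of this number, with $+$ at zero. Let $\xi(q)$ attain the minimum defining $\epsilon_{\varsigma(q)}$ in Eq. (6). For each fixed $q$, these choices do not depend on the validation data.

**The selected score.** Let $q_*$ attain $R_*$. Condition on $\mathcal D_1'$, so that each $f=\widehat f_{q_*,\xi}$ is fixed. Each of $\widehat R^{q_*}_{\rm H}(f)$ and $\widehat R^{q_*}_{\rm X}(f)$ exceeds $[R_0^{q_*,\psi_\infty}(f)]_+$ with probability at most $\delta'/2$. For the former, this is Lemma B.1 with $\psi_\infty$, the model $\{f\}$ and $j=2$. For the latter, it is Eq. (3). By Eq. (5) and a union bound over $\xi$,
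$$\widehat R(\widehat q_*)\le\widehat R(q_*)\le R_*\tag{10}$$
outside an event of probability at most $|\Xi|\delta'$.

Also apply Lemma B.1 to every candidate $q$, with $\psi$, the model $\mathcal F_{\xi(q)}$ and $j=1,2$. This excludes a further probability of at most $|\Lambda|\delta'$. On the remaining event the argument is deterministic. Write
$$q=\widehat q_*,\quad\varsigma=\varsigma(q),\quad\mathcal F=\mathcal F_{\xi(q)},\quad\widehat f=\widehat f_{q,\xi(q)},\quad\sigma=\sigma(\mathcal F).$$
We may assume $R(q)>0$, since otherwise $\widehat J_*=J^\pi$ by Eq. (9).

**From the score to the model.** Eqs. (2) and (10) give $\mathbb E_2[e_q\widehat f]\le(R_*+\sigma)\,\psi_\infty(\nu_2(\widehat f))$. As $\psi_\infty\le\psi$, it follows that $T_2(\widehat f)\le R_*+\sigma$. Since $\widehat f$ maximizes $T_1$, every $f\in\mathcal F$ satisfies
$$T_0(f)\le T_1(f)+\sigma\le T_1(\widehat f)+\sigma\le T_2(\widehat f)+3\sigma\le R_*+4\sigma.\tag{11}$$

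**From the model to the OPE error.** Let $h$ be either $\varsigma\alpha w^\pi/\|w^\pi\|_2$ or $\alpha\Delta_q/R(q)$, so that $\|h\|_2=\alpha$. Take any $f\in\mathcal F$ and $c\in[0,1]$, and put $d:=\|cf-h\|_2$. Then
$$\begin{aligned}
\alpha\,\frac{|\widehat J_*-J^\pi|}{\|w^\pi\|_2}
&\le\langle\Delta_q,h\rangle\le c\,\langle\Delta_q,f\rangle+R(q)\,d&&\text{by (9) and Cauchy–Schwarz}\\
&\le T_0(f)\,\psi(\|cf\|_2)+R(q)\,d&&\text{by (4) and (1)}\\
&\le T_0(f)\,\{\psi(\alpha)+d\}+R(q)\,d&&\text{as $\psi$ is 1-Lipschitz}\\
&\le(R_*+4\sigma)\,\psi(\alpha)+2R(q)\,d&&\text{by (11) and (5).}
\end{aligned}$$
By Definition 6.1 and $R(q)\le B$, the infimum of $R(q)\,d$ over $f$, $c$ and the two choices of $h$ is at most $B\,\mathscr E_\alpha^\varsigma(\mathcal F)$. Dividing by $\alpha$ gives
$$|\widehat J_*-J^\pi|/\|w^\pi\|_2\le\kappa R_*+\epsilon_\varsigma.$$
Since $\varsigma$ is the sign of $\widehat J_*-J^\pi$, this is Eq. (7). □

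### B.2 Proof of Lemma B.1

**Lemma B.2** (square-root tail bound). *Let $X_1,\dots,X_n$ be i.i.d. in $[0,1]$. Let $u$ and $\widehat u$ be the square roots of their mean and their sample mean. For every $\tau>0$,*
$$\mathbb P\{|\widehat u-u|>\tau\}\le2\exp(-n\tau^2).$$

*Proof of Lemma B.1.* Put $M:=\|\mathcal F\|_\infty$ and $\tau:=\sqrt{\{\mathscr H_m(\mathcal F)+\ln(8/\delta')\}/n}$, so that $\sigma(\mathcal F)=10BM\tau$. The claim is trivial if $M=0$ or $\sigma(\mathcal F)=\infty$.

Otherwise, take a smallest sup-norm cover of radius $M/\sqrt m$ and truncate its centers to $[-M,M]$. The radius is at most $M\tau/2$, because $\ln8>2$ and $m=2n$. For each center $g$, apply Lemma B.2 to the two $[0,1]$-valued variables
$$\frac{g^2}{M^2}\qquad\text{and}\qquad\frac12+\frac{e_qg}{2BM}.$$
For the second variable, use $|\widehat u^2-u^2|\le2|\widehat u-u|$. Outside an event of probability at most $4\exp(\mathscr H_m(\mathcal F)-n\tau^2)=\delta'/2$, all centers satisfy
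$$|\nu_j(g)-\nu_0(g)|\le M\tau,\qquad|\mathbb E_j[e_qg]-\mathbb E_0[e_qg]|\le4BM\tau.$$
By the triangle inequality, every $f\in\mathcal F$ satisfies the same two bounds with right sides $2M\tau$ and $5BM\tau$.

Now let $(k,l)$ be $(0,j)$ or $(j,0)$. Using Eq. (4), then the Lipschitz property with $T_l(f)\le B$, and finally $\psi\ge1$, we obtain
$$\begin{aligned}
\mathbb E_k[e_qf]&\le T_l(f)\,\psi(\nu_l(f))+5BM\tau\\
&\le T_l(f)\,\psi(\nu_k(f))+7BM\tau\\
&\le\{T_l(f)+\sigma(\mathcal F)\}\,\psi(\nu_k(f)).
\end{aligned}$$
Hence $T_k(f)\le T_l(f)+\sigma(\mathcal F)$, by the definition of the level. □

### B.3 Proof of Lemma B.2

*Proof.* The case $u=0$ is trivial. Let $v=u+\tau$ and $A=\{\widehat u>v\}$, or let $v=u-\tau$ and $A=\{\widehat u<v\}$. If $v\le0$, then $A$ is empty. Otherwise put $Z:=(v/u)^{X_1+\dots+X_n}$.

By convexity, $(v/u)^x\le1+(v/u-1)x$ on $[0,1]$, so
$$\mathbb EZ\le(1+uv-u^2)^n\le\exp\{n(uv-u^2)\}.$$
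On $A$, in either case, the inequality $\ln(v/u)\ge1-u/v$ gives
$$Z\ge(v/u)^{nv^2}\ge\exp\{n(v^2-uv)\}.$$
Markov's inequality yields $\mathbb P(A)\le\exp\{-n(v-u)^2\}=\exp(-n\tau^2)$. Adding the two tails proves the lemma. □
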